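# A Direct Construction of Canonical Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A *domain counterfactual* predicts how an observed sample would have appeared in another environment. Kulinski et al. [2023] showed that every invertible latent domain causal model can be replaced by a *canonical* one, whose intervened variables come last, without changing its counterfactuals, its distributions, or its number of intervened variables. Their proof iterates a swapping lemma and draws on a characterization of counterfactual equivalence. We give a short, self-contained proof that needs neither. Once the first domain is normalized to the identity, the non-intervened variables are exactly the coordinates that every domain leaves fixed, and a single permutation moves them all to the front. We also prove the characterization by one cancellation, and we show by example that equivalent canonical models can have different sparsity.

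## 1 Introduction

Data collected in several domains, such as images from different hospitals, can be modeled by a latent causal system in which a few mechanisms depend on the domain. Recovering that system is hard. Kulinski et al. [2023] therefore pursue a narrower target, the map that carries a sample from one domain to its counterfactual in another.

Their main theorem (Theorem 2 of their preprint, and Theorem 3 of the conference version [Zhou et al., 2024]) says that if $k$ of the $m$ latent mechanisms vary, then they may be taken to be the last $k$. A learner thus needs to consider one sparsity pattern instead of $\binom{m}{k}$. Their proof rests on seven lemmas and another theorem, and it reaches the canonical model through a sequence of intermediate models.

We instead verify the canonical model directly from the formula

$$g'=g\circ f_1\circ P^{-1},\qquad f'_d=P\circ f_1^{-1}\circ f_d\circ P^{-1}.$$

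Here $g$ is the observation function, $f_d$ is the latent model of domain $d$, and $P$ lists the non-intervened coordinates first. Our contributions are the following.

1. We prove the canonical form theorem at full strength from the definitions, using one elementary lemma (Appendices A.1 and B.2).
2. We give a separate proof, a few lines long, of the characterization of counterfactual equivalence (Appendix B.1).
3. We show that preservation of sparsity is a property of the construction and does not follow from equivalence, even for linear models (Appendix B.4).

**Notation** We write $[m]=\{1,\dots,m\}$ and $z_{<j}=(z_1,\dots,z_{j-1})$, and similarly $z_{\le j}$. The $j$-th output of a map $u$ is $[u]_j$. We say that $u$ *fixes coordinate $j$* if $[u(x)]_j=x_j$ for every $x$. Domains are indexed by $d\in[N_d]$, and equality of functions is pointwise.

## 2 Background

**Structural Causal Models** A structural causal model (SCM) on topologically sorted real variables $z_1,\dots,z_m$ is a list of *mechanisms* $\tilde f_j(\epsilon_j,z_{<j})$, where $\epsilon_j$ is the noise of variable $j$. Evaluating the mechanisms in order gives the *solution map* $f$:

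$$f(\epsilon)=z\iff \tilde f_j(\epsilon_j,z_{<j})=z_j\ \text{ for all } j\in[m].\tag{1}$$

**Definition 1** (Autoregressive Function). *A map $u:\mathbb R^m\to\mathbb R^m$ is autoregressive if $[u(x)]_j$ depends only on $x_{\le j}$ for each $j$.*

Solution maps are autoregressive, and so are compositions of autoregressive maps.

## 3 Related Work

**Canonical Domain Counterfactual Models** The model class, Theorems 1 and 2, and the relaxed canonical form are due to Kulinski et al. [2023]. So are the ideas of normalizing by $f_1^{-1}$ and then permuting coordinates. Our contribution is the shorter argument, in which the permutation is chosen at the outset and checked once. Table 1 compares it with the proof in the preprint. We know of no shorter earlier proof, although for the conference version we have compared only the statements.

Table 1: Ingredients of the two proofs of the canonical form theorem. Numbers in the middle column are those of the preprint.

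| Task | Kulinski et al. [2023] | This paper |
|---|---|---|
| Relate mechanisms to $f^{-1}$ | Lemmas 2, 3 and 5, with three inductions | A one-point product set has one-point factors |
| Move intervened variables last | Repeated swaps and a stopping argument | One permutation |
| Keep the model autoregressive | Case analysis for a swap (Lemma 7) | Two cases, checked once |
| Track the intervention set | Lemma 9, a second case analysis, and a separate check for the normalization | Read off the fixed coordinates |
| Prove equivalence | Theorem 1, through Lemmas 6 and 8 | One identity |

**Bijective Causal Models** Our Lemma 1 is a form of a known fact: a solution map is bijective exactly when each mechanism is bijective in its noise [Chen and Du, 2025, Section 4]. We include a proof. Nasr-Esfahany et al. [2023] show that bijective mechanisms with the same counterfactuals differ by a reparametrization of the noise. Our proof of Theorem 1 uses the same cancellation, with the domain label as the parent variable.

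**Causal Orderings** The link between SCMs and autoregressive maps is developed by Khemakhem et al. [2021]. Relabeling latent variables by any order compatible with the graph is a familiar symmetry in causal representation learning; see, for example, Squires et al. [2023].

## 4 Invertible Latent Domain Causal Model (ILD)

### 4.1 Invertible Structural Causal Model

**Definition 2** (Invertible SCM). *An SCM is invertible if its solution map is a bijection of $\mathbb R^m$.*

In such a model each noise variable can be recovered from its own equation. This is the only auxiliary result we need.

**Lemma 1** (Coordinatewise Abduction). *For an invertible SCM with solution map $f$, and for all $z\in\mathbb R^m$, $t\in\mathbb R$ and $j\in[m]$,*

$$[f^{-1}(z)]_j=t\iff \tilde f_j(t,z_{<j})=z_j.\tag{2}$$

*In particular, $f^{-1}$ is autoregressive, and $\tilde f_j$ and $[f^{-1}]_j$ determine each other. Conversely, if a bijection of $\mathbb R^m$ and its inverse are both autoregressive, then it is the solution map of an invertible SCM.*

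The proof is in Appendix A.1. From now on we identify an invertible SCM with its solution map.

### 4.2 Domains and Observations

**Definition 3** (ILD). *An ILD $(g,f)$ consists of invertible SCMs $f=(f_d)_{d\in[N_d]}$ and one bijection $g$ from the latent space onto the observation space. Domain $d$ generates $x=g(f_d(\epsilon))$ with $\epsilon\sim\mathcal N(0,I)$.*

**Definition 4** (Intervention Set). *The set $\mathcal I(f)\subseteq[m]$ consists of the indices $j$ for which the mechanism $\tilde f_{d,j}$ is not the same in all domains $d$.*

**Definition 5** (Distribution Equivalence). *We write $(g,f)\simeq_D(g',f')$ if the two models generate the same distribution in each domain.*

We impose no smoothness or monotonicity. Appendix A.2 checks that these definitions cover every model to which the original theorem applies.

## 5 Analysis of ILD Domain Counterfactuals

### 5.1 ILD Domain Counterfactuals

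To move a sample from domain $d$ to domain $d'$, one recovers its noise under $d$ and regenerates it under $d'$.

**Definition 6** (Domain Counterfactual Equivalence). *The counterfactual map from $d$ to $d'$ is $(g\circ f_{d'})\circ(g\circ f_d)^{-1}$. We write $(g,f)\simeq_C(g',f')$ if the two models have the same counterfactual map for every pair $d,d'$.*

### 5.2 Characterization of the Equivalence Classes

**Theorem 1** (Characterization of Counterfactual Equivalence; Kulinski et al., 2023). *Two ILDs satisfy $(g,f)\simeq_C(g',f')$ if and only if there are bijections $h_1,h_2$ with*

$$g'=g\circ h_1^{-1}\quad\text{and}\quad f'_d=h_1\circ f_d\circ h_2\ \text{ for all } d.\tag{3}$$

The proof, in Appendix B.1, rearranges Definition 6 to say that $(g\circ f_d)^{-1}\circ g'\circ f'_d$ does not depend on $d$. Nothing below uses this theorem.

### 5.3 Canonical Domain Counterfactual Models

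**Definition 7** (Canonical ILD). *An ILD is canonical if $f_1=\mathrm{Id}$ and $\mathcal I(f)$ consists of the last $|\mathcal I(f)|$ indices of $[m]$.*

**Theorem 2** (Existence of an Equivalent Canonical ILD; Kulinski et al., 2023). *For every ILD $(g,f)$ there is a canonical ILD $(g',f')$ such that*

$$(g',f')\simeq_C(g,f),\qquad (g',f')\simeq_D(g,f),\qquad |\mathcal I(f')|=|\mathcal I(f)|.$$

The full proof is in Appendix B.2, followed by a worked example. The idea is that the maps $f_1^{-1}\circ f_d$ fix every non-intervened coordinate. A fixed coordinate needs no other input, so it can go to the front. An intervened coordinate needs only its predecessors, and they all remain ahead of it.

The conference version does not require $f_1=\mathrm{Id}$. In fact the first domain can be prescribed freely (Appendix B.3).

**Corollary 3** (Relaxed Canonical Existence). *For any invertible SCM $a$, Theorem 2 remains true with the requirement $f'_1=\mathrm{Id}$ replaced by $f'_1=a$.*

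### 5.4 Sparsity for Linear SCMs

One might hope to deduce $|\mathcal I(f')|=|\mathcal I(f)|$ from the two equivalences. The next result rules this out (Appendix B.4).

**Proposition 4** (Sparsity Is Not an Invariant). *There are two canonical ILDs, with linear SCMs and linear observation functions, that are counterfactually and distributionally equivalent but have intervention sets of different sizes.*

**Discussion of Results** Proposition 4 contradicts Theorem 4 of Kulinski et al. [2023]. It also contradicts the clause on equal intervention set sizes added to Theorem 1 in Zhou et al. [2024]. Neither claim is part of the existence theorem. A search over canonical models with the true number of interventions still includes a model equivalent to the true one.

## 6 Conclusion

The canonical form of an ILD is obtained by one normalization and one permutation. Its validity and its intervention set can be read from the coordinates that the normalized domains fix. Both equivalences hold because the new model generates observations exactly as the old one does, with the noise variables relabeled.

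# Appendix

## A Proofs and remarks for Section 4

### A.1 Proof of Lemma 1

*Proof.* Fix $z$. Each equation in (1) involves only one noise coordinate, so

$$\{\epsilon: f(\epsilon)=z\}=\prod_{j=1}^m\{t:\tilde f_j(t,z_{<j})=z_j\}.$$

The left side is the single point $f^{-1}(z)$. Hence the $j$-th factor is the single point $[f^{-1}(z)]_j$, which is (2). The right side of (2) involves $z$ only through $z_{\le j}$, so $f^{-1}$ is autoregressive. Also, (2) describes the graph of each of $\tilde f_j$ and $[f^{-1}]_j$ in terms of the other.

Conversely, if $f$ and $f^{-1}$ are autoregressive, we may define

$$\tilde f_j(t,z_{<j})=[f]_j\big([f^{-1}]_{<j}(z_{<j}),\,t\big).\tag{4}$$

Then $z=f(\epsilon)$ satisfies $\tilde f_j(\epsilon_j,z_{<j})=[f]_j(\epsilon_{\le j})=z_j$ for all $j$. So $f$ is the solution map of these mechanisms. □

### A.2 Agreement with the original definitions

These remarks only reconcile conventions.

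**Specifying a domain by its solution map.** Kulinski et al. represent each SCM by an autoregressive bijection $f$ and define interventions through the mechanisms (4). Whenever those mechanisms are well defined, substituting $z=f(\epsilon)$ as above shows that $f$ is their solution map. So $f$ satisfies Definition 2.

For a continuous autoregressive bijection of $\mathbb R^m$, they are always well defined, because $f^{-1}$ is autoregressive. This is trivial for $m=1$. For $m>1$, write $f(x,t)=(a(x),b(x,t))$ with $x\in\mathbb R^{m-1}$. Each $b(x,\cdot)$ is a continuous injection of $\mathbb R$, so its image is open and nonempty. For fixed $w$, the images with $a(x)=w$ partition $\mathbb R$, and by connectedness there is exactly one such $x$. Thus $a$ is bijective and $[f^{-1}(z)]_{<m}=a^{-1}(z_{<m})$, and induction on $m$ applies. A discontinuous bijection whose inverse is not autoregressive represents no SCM, by Lemma 1.

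**A smaller latent space.** Suppose the $f_d$ are bijections onto a common set $\mathcal Z\subseteq\mathbb R^m$, with mechanisms defined at the parent values that occur in $\mathcal Z$. Then (2) holds for $z\in\mathcal Z$ by the same proof. It still determines $\tilde f_j$, since $\epsilon_j$ can be set to any $t$ without changing $z_{<j}$. The maps $f_1^{-1}\circ f_d$ are still bijections of $\mathbb R^m$, and Appendix B applies unchanged.

## B Proofs for Section 5

### B.1 Proof of Theorem 1

*Proof.* Put $G_d=g\circ f_d$ and $G'_d=g'\circ f'_d$. For any $d,d'$,

$$G_{d'}\circ G_d^{-1}=G'_{d'}\circ (G'_d)^{-1}\iff G_d^{-1}\circ G'_d=G_{d'}^{-1}\circ G'_{d'}.$$

So the models are counterfactually equivalent exactly when $G_d^{-1}\circ G'_d$ is one bijection $h_2$ independent of $d$, that is, when $g'\circ f'_d=g\circ f_d\circ h_2$ for all $d$. This is (3), since the first equation of (3) says precisely that $h_1=(g')^{-1}\circ g$. □

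### B.2 Proof of Theorem 2

*Proof.* Put $T_d=f_1^{-1}\circ f_d$. By Lemma 1, both $T_d$ and $T_d^{-1}=f_d^{-1}\circ f_1$ are autoregressive. Lemma 1 and the substitution $z=f_d(\epsilon)$ also give, for any ILD,

$$j\notin\mathcal I(f)\iff [f_1^{-1}]_j=[f_d^{-1}]_j\ \text{ for all } d\iff \text{every } T_d \text{ fixes coordinate } j.\tag{5}$$

Let $k=|\mathcal I(f)|$. Let $\sigma(1),\dots,\sigma(m)$ list the indices outside $\mathcal I(f)$ and then those in $\mathcal I(f)$, each group in increasing order. Define $P\epsilon=(\epsilon_{\sigma(1)},\dots,\epsilon_{\sigma(m)})$ and

$$g'=g\circ f_1\circ P^{-1},\qquad f'_d=P\circ T_d\circ P^{-1}.$$

Writing $y=P\epsilon$, we have

$$[f'_d(y)]_i=[T_d(\epsilon)]_{\sigma(i)}.\tag{6}$$

**1) The model is an ILD.** If $\sigma(i)\notin\mathcal I(f)$, then (6) equals $y_i$ by (5). If $\sigma(i)\in\mathcal I(f)$, then (6) depends only on $\epsilon_1,\dots,\epsilon_{\sigma(i)}$. These all occur among $y_1,\dots,y_i$, because an intervened index is listed after every smaller index. So $f'_d$ is autoregressive. So is its inverse, by the same argument for $T_d^{-1}$, which fixes the same coordinates as $T_d$. By Lemma 1, $f'_d$ is an invertible SCM, and $g'$ is a composition of bijections.

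**2) It is canonical, with $k$ intervened variables.** We have $f'_1=\mathrm{Id}$. So (5), applied to $f'$, says that $i\notin\mathcal I(f')$ exactly when every $f'_d$ fixes coordinate $i$. By (6), this means that every $T_d$ fixes coordinate $\sigma(i)$, which by (5) means $i\le m-k$. Hence $\mathcal I(f')=\{m-k+1,\dots,m\}$.

**3) It is equivalent to $(g,f)$.** For every $d$,

$$g'\circ f'_d=(g\circ f_d)\circ P^{-1}.\tag{7}$$

The common factor $P^{-1}$ cancels from every counterfactual map, which gives $\simeq_C$. It also preserves $\mathcal N(0,I)$, which gives $\simeq_D$. □

Kulinski et al. express $\simeq_D$ through change-of-variables densities. By (7) these agree pointwise whenever they are defined, since $P$ preserves the Gaussian density and $|\det P|=1$.

**Example 1.** Take the two-domain example of Kulinski et al. [2023]. There $[f_1(\epsilon)]_j=\epsilon_1+\dots+\epsilon_j$ on $\mathbb R^4$, and $f_2$ is $f_1$ with its second output doubled. Then

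$$T_2(\epsilon)=(\epsilon_1,\ \epsilon_1+2\epsilon_2,\ -\epsilon_1-\epsilon_2+\epsilon_3,\ \epsilon_4).$$

The fixed coordinates are 1 and 4, so $y=(\epsilon_1,\epsilon_4,\epsilon_2,\epsilon_3)$. The canonical model has

$$f'_2(y)=(y_1,\ y_2,\ y_1+2y_3,\ -y_1-y_3+y_4).$$

### B.3 Proof of Corollary 3

*Proof.* Take $(g',f')$ from Theorem 2. Replace $g'$ by $g'\circ a^{-1}$ and each $f'_d$ by $a\circ f'_d$, which is an invertible SCM by Lemma 1. The first domain is now $a$. The maps $g'\circ f'_d$ are unchanged, so both equivalences persist. The maps $(f'_1)^{-1}\circ f'_d$ are also unchanged, so by (5) the intervention set is the same. □

### B.4 Proof of Proposition 4

*Proof.* Let

$$A=\begin{pmatrix}2&0\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&2\end{pmatrix},\qquad R=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

Then $R$ is orthogonal and

$$RA=BR=\frac1{\sqrt2}\begin{pmatrix}1&-1\\3&1\end{pmatrix}.$$

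Take $g=\mathrm{Id}$ with $f=(\mathrm{Id},A)$, and $g'=R^{-1}$ with $f'=(\mathrm{Id},B)$. Both are ILDs, since $A$ and $B$ are invertible and lower triangular. For $d=1,2$ we have $g'\circ f'_d=g\circ f_d\circ R^{-1}$, so both equivalences follow as they did from (7).

The map $A$ fixes neither coordinate, while $B$ fixes only the first. By (5), $\mathcal I(f)=\{1,2\}$ and $\mathcal I(f')=\{2\}$, so both models are canonical and the sizes differ. Prepending a coordinate on which all the maps act as the identity gives an example in which both intervention sets are also proper subsets of $[m]$. □
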